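# High-Multiplicity Min-Sum Weighted Bin Packing Is NP-Complete With Two Item Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jansen, Kahler and Zwanger (arXiv '24) applied the framework of Goemans and Rothvoss (SODA'14) to Min-Sum Weighted Bin Packing, where an item in the $i$-th bin costs $i$ times its weight. Their running time is doubly exponential in both the number $d$ of item types and the number $m$ of bins. Ordinary bin packing is now known to be fixed-parameter tractable in $d$ alone. We show how far the dependence on $m$ can be reduced when all numbers are encoded in binary:

- It cannot be removed unless P = NP. The problem is NP-complete for every fixed $d\ge2$, and with unit weights for every fixed $d\ge3$.
- For fixed $d$ it can be made quasi-polynomial: we give an algorithm with running time $2^{(\log 2m)^{2^{O(d)}}}\langle I\rangle^{O(1)}$. Under the Exponential Time Hypothesis (ETH), time $2^{o((\log m)^{1/3})}\langle I\rangle^{O(1)}$ is impossible even for $d=2$.
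- Optimal packings can need $\Omega(\log m)$ different configurations, even with two item types and unit weights. For fixed $d$, a number polylogarithmic in $m$ always suffices.

Here, $\langle I\rangle$ denotes the input length.

## 1 Introduction

In many packing problems the bins are handled one after another, like trucks at a ramp or batches in an oven. It then matters how long each item waits. *Min-Sum Weighted Bin Packing* (MSWBP) [3] models this by numbering the bins and charging each item its weight times the number of its bin. The case of unit weights is called Min-Sum Bin Packing [2].

We study the high-multiplicity setting, in which the input lists $d$ item types and gives their multiplicities in binary. For ordinary bin packing, few types make the problem easy. Goemans and Rothvoss [5] solved it in polynomial time for every fixed $d$, and Koana and Kumabe [12] proved it fixed-parameter tractable (FPT) in $d$. Jansen, Ohnesorge and Schumacher [10] extended this to bin costs given by a convex polynomial of the bin's contents.

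Jansen, Kahler and Zwanger [8] develop the method of [5] for problems with a *PQ-representation*. Such a problem asks whether a given number of integer points of a polytope $P$ can sum to a point of a polyhedron $Q$. In their scheduling applications, the dimension of $P$ is independent of the number of machines. For MSWBP with $m$ bins, however, it is $d+2m+2$. The resulting running time is $(\log\Delta)^{2^{O(d+m)}}\langle I\rangle^{O(1)}$, where $\Delta$ bounds the matrix entries [8, Appendix A.5]. This raises the question whether $m$ belongs there.

**Our Contributions.** With one item type, filling the bins greedily is optimal. Our main result (Sections 3 to 5) is that a second type already makes the problem hard. A hard instance consists of just eight integers, including the cost threshold.

**Theorem 1.** *MSWBP with at most $d$ item types is NP-complete for every fixed $d\ge2$. Unless the ETH fails, it cannot be solved in time $2^{o((\log m)^{1/3})}\langle I\rangle^{O(1)}$ for $d=2$.*

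One more type can replace the weights (for a proof, see Appendix A):

**Theorem 2.** *MSWBP with unit weights and at most $d$ item types is NP-complete for every fixed $d\ge3$.*

In ordinary bin packing, $2^{O(d)}$ different configurations always suffice [1]. In Section 4 we show that MSWBP admits no bound in terms of $d$:

**Theorem 3.** *For every $K\ge2$ there is an instance with two item types, unit weights and all numbers at most $2^{O(K)}$, in which every optimal packing uses at least $K=\Omega(\log m)$ different configurations.*

In Section 6 we complement these lower bounds:

**Theorem 4.** *Every instance has an optimal packing with at most $(42\log m)^{3^{d+1}}$ different nonempty configurations, each occupying consecutive bins. Such a packing can be computed in time $2^{(\log 2m)^{2^{O(d)}}}\langle I\rangle^{O(1)}$.*

So for fixed $d\ge2$ and under the ETH, the best possible dependence on $m$ is $2^{(\log m)^{\Theta(1)}}$.

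The lower bounds also limit other extensions of [8]. That paper proposes parallel tasks and further objectives as future work, and it solves $n$-fold integer linear programs (ILPs) whose blocks are identical, including their objectives.

**Corollary 5.** *In high-multiplicity encoding, the following hold.*

1. *Unless P = NP, MSWBP has no polynomial-time computable PQ-representation whose dimension is bounded by a function of $d$.*
2. *Parallel task scheduling with unit processing times is NP-hard with two job types for the objective $\sum w_jC_j$, and with three job types for $\sum C_j$.*
3. *$n$-fold ILPs with identical constraints in all blocks are NP-hard if block $i$ has objective vector $iw$. This holds with two global constraints, and one local constraint and three variables per block.*

The idea behind Theorem 1 is as follows. The integer hull of a two-variable knapsack can have many edges, and a cheap packing walks along them as the bin index grows. For each edge but the first, we make exactly one bin indifferent between its endpoints. These choices form a subset sum instance, but an easy one, because the edges grow geometrically. We therefore make the weight vector almost orthogonal to the first edge, so that many bins can cross that edge at negligible cost. Then only the residues of the other edges modulo its height matter, and we can prescribe those residues.

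**Related Work.** McCormick, Smallwood and Spieksma [14] solved ordinary bin packing with two item types in polynomial time. Jansen, Ohnesorge and Pirotton [9] proved a doubly exponential lower bound under the ETH, which needs $d$ to grow. For constant $d$, Koutecký and Zink [13] proved NP-hardness of $Q||C_{\max}$ with six job types and of cutting stock with eight item types. Their reductions use an unbounded list of speeds or bin types, whereas ours has a single capacity. We know of no earlier hardness result for MSWBP with bounded $d$.

The running time in [8] can already be lowered by solving an ILP with $dm$ variables [11], or by applying [10] with one polytope per bin. Both approaches remain exponential in $m$. Dynamic programming is polynomial in the number of items for fixed $d$, but one bin may hold exponentially many items.

Two of our ingredients have precedents. Rubin [16] constructed two-variable knapsacks whose integer hulls have arbitrarily many edges, and Nguyen and Pak [15] used continued fractions to encode hard problems in short Presburger sentences. Grouping slack values into geometric classes, as in Section 6, goes back to Hayes and Larman [6] and also underlies the third tool of [8].

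## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$ and $\mathbb N=\{0,1,\dots\}$. Logarithms have base 2 unless stated otherwise.

**Packings.** An instance consists of a capacity $B$ and positive integer vectors $p,w,n\in\mathbb N^d$ of sizes, weights and multiplicities, with all sizes at most $B$. A *configuration* is a vector $c\in\mathbb N^d$ with $p\cdot c\le B$. A *packing* is a sequence $c^{(1)},c^{(2)},\dots$ of configurations with sum $n$. Its cost is
$$\sum_{i\ge1} i\,(w\cdot c^{(i)}).$$
The decision problem asks for a packing of cost at most a given integer $T$.

**The Number of Bins.** We set $m=2\lceil p\cdot n/B\rceil$. Every packing needs at least $m/2$ bins. In an optimal packing, no nonempty bin can be emptied into an earlier one. Hence the nonempty bins form an initial segment, and any two of them have total load above $B$. So optimal packings use only bins in $[m]$, and $m$ is within a factor of two of the number they use.

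**Subset Sum.** Subset Sum is NP-hard. Under the ETH, instances with $h$ numbers of $O(h)$ bits cannot be solved in time $2^{o(h)}$. This follows from the sparsification lemma [7] and the textbook reduction from 3-SAT. We use the following form.

**Lemma 6.** *A Subset Sum instance with $h$ numbers and a target, each of at most $\ell$ bits, reduces in polynomial time to the question whether some $S\subseteq[K]$ satisfies*
$$\sum_{k\in S}a_k\equiv t\pmod R .$$
*Here $K=2h$, the modulus $R$ is a power of two with $\log R=O(\ell+\log h)$, all $a_k$ are odd, $a_1=1$ and $0\le t<R$.*

*Proof.* Let the numbers be $\alpha_1,\dots,\alpha_h$ and the target $\tau$. Set $a_k=1$ and $a_{h+k}=4h\alpha_k+1$ for $k\in[h]$, and $t=4h\tau+h$. Let $R$ be the least power of two above $t+\sum_k a_k$, so that the congruence is an equation. We have
$$\sum_{k\in S}a_k=4h\sum_{k\in[h]:\,h+k\in S}\alpha_k+|S|,\qquad |S|<4h.$$
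This equals $t$ exactly if the chosen $\alpha_k$ sum to $\tau$ and $|S|=h$. The second condition can always be met by adding ones. ∎

**Two Classical Results.** An ILP with $N$ variables can be solved in time $N^{O(N)}$ times a polynomial in its length [11]. Every sequence of $N$ distinct numbers has a monotone subsequence of length at least $\sqrt N$ [4]. Consequently, every sequence of $N$ numbers has a constant or strictly monotone subsequence of length at least $N^{1/3}$. Indeed, either some value occurs at least $N^{1/3}$ times or there are at least $N^{2/3}$ distinct values.

## 3 Step 1: A Knapsack With Prescribed Edges

Fix integers $R\ge2$, $K\ge2$ and $b_0,\dots,b_{K-1}\ge3$. Define vectors $\nu_k=(\eta_k,\xi_k)$ by the continued fraction recurrence
$$\nu_{-1}=(-1,0),\qquad \nu_0=(R,1),\qquad \nu_{k+1}=b_k\nu_k-\nu_{k-1}\quad(0\le k<K).\tag{1}$$
Let $\delta_k=\eta_k-R\xi_k$. Any sequence $f$ obeying this recurrence satisfies
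$$f_{k+1}-f_k=(b_k-2)f_k+(f_k-f_{k-1}),$$
so it is nondecreasing if $f_0\ge\max\{0,f_{-1}\}$. This applies to $\eta$, $\xi$, $\delta$ and $\xi-\delta$. Hence $\eta_k,\xi_k>0$ for $k\ge0$. Since $\delta_1=1$, we also get
$$1\le\delta_k\le\xi_k\qquad(k\in[K]).\tag{2}$$

The edges of the integer hull will be $u_k=(\xi_k,-\eta_k)$. By induction, $\eta_k\xi_{k-1}-\eta_{k-1}\xi_k=1$ for $0\le k\le K$. Therefore
$$\nu_k\cdot u_k=0,\qquad \nu_k\cdot u_{k-1}=1,\qquad \nu_{k-1}\cdot u_k=-1.\tag{3}$$

Let $X=\sum_{k=0}^K\xi_k$ and $Y=\sum_{k=0}^K\eta_k$. Define the points
$$c_0=(0,Y),\qquad c_{k+1}=c_k+u_k\quad(0\le k\le K),$$
so that $c_{K+1}=(X,0)$. The item sizes and the capacity are
$$p=(\eta_K,\xi_K),\qquad B=\eta_KX.$$
For example, $R=4$, $K=2$ and $b_0=b_1=3$ give the knapsack $35x+8y\le420$ and the points $(0,52)$, $(1,48)$, $(4,35)$, $(12,0)$.

For $c=(x,y)$ and $-1\le k\le K$, define the slack
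$$s_k(c)=\nu_k\cdot(c_{k+1}-c).$$
Then $s_{-1}(c)=x$ and $s_K(c)=B-p\cdot c$. For $k\ge0$, the function $s_k$ vanishes at $c_k$ and $c_{k+1}$.

**Lemma 7.** *The points $c_0,\dots,c_{K+1}$ are configurations. For every configuration $c$ and $0\le k\le K$:*

1. *$s_k(c)$ is a nonnegative integer.*
2. *If $s_k(c)=0$, then $c\in\{c_k,c_{k+1}\}$. If also $s_{k-1}(c)=0$, then $c=c_k$.*

*Proof.* For $0\le k<K$ we have the identity
$$s_{k-1}+s_{k+1}=b_ks_k+1.\tag{4}$$
The linear parts agree by (1), and both sides equal 1 at $c_k$ by (3).

All $c_k$ are nonnegative, and $s_K(c_{K+1})=0$. For $k\le K$ we have $s_{k-1}(c_k)=s_k(c_k)=0$. By (4), the subsequent slacks of $c_k$ are nondecreasing, so $s_K(c_k)\ge0$. Thus all $c_k$ are configurations.

Now let $c$ be a configuration. Its slacks are integers, and $s_{-1}(c),s_K(c)\ge0$. Suppose that the smallest slack $\mu$ is negative, and let $k$ be the first index attaining it. Then $0\le k<K$, and (4) gives $(\mu+1)+\mu\le b_k\mu+1$. This contradicts $b_k\ge3$ and proves claim 1.

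If $s_k(c)=0$, then $c=c_k+ju_k$ for some real $j$. By (3), $j=s_{k-1}(c)$, so $j\in\mathbb N$. For $k<K$ we have $s_{k+1}(c)=1-j$, and for $k=K$ the second coordinate of $c$ is $(1-j)\eta_K$. In both cases $j\le1$, which proves claim 2. ∎

## 4 Step 2: Prices for the Items

Fix two more integers $M,L\ge1$. The weights are
$$w=(MR-1,\;M).$$
Moving from $c_k$ to $c_{k+1}$ lowers the weight of a bin by
$$\omega_k=-w\cdot u_k=M\delta_k+\xi_k.$$
Thus $\omega_0=1$, while $\omega_k>M$ for all $k\in[K]$.

Define the *breakpoints*
$$N_k=L\left(R-\frac{\eta_k}{\omega_k}\right)\qquad(0\le k\le K).$$
Since $\omega_k=M\eta_k-w_1\xi_k$, we have $\eta_{k-1}\omega_k-\eta_k\omega_{k-1}=w_1$. Hence
$$N_k-N_{k-1}=\frac{Lw_1}{\omega_{k-1}\omega_k},\qquad 0=N_0<N_1<\dots<N_K<LR.\tag{5}$$

The *reference packing* is
$$\bar c^{(i)}=\begin{cases}c_k&\text{if }N_{k-1}<i\le N_k,\ k\in[K],\\ c_{K+1}&\text{if }N_K<i<LR,\\ (0,0)&\text{if }i\ge LR.\end{cases}$$
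Let $\bar n$ be its total item vector and $\bar T$ its cost.

We compare other packings with it by means of Lagrange multipliers. Set $g_i=(LR-i)w-(0,L)$, and note that
$$g_i\cdot u_k=(i-N_k)\,\omega_k.\tag{6}$$
The *regret* of configuration $c$ in bin $i$ is $r_i(c)=g_i\cdot(\bar c^{(i)}-c)$. Since $iw=g_0-g_i$, a packing of any item vector $n$ has cost
$$\bar T+g_0\cdot(n-\bar n)+\sum_{i\ge1}r_i(c^{(i)}).\tag{7}$$

**Lemma 8.** *Let $i\ge1$ and let $c=(x,y)$ be a configuration. Then*
$$r_i(c)=\begin{cases}(N_k-i)\,\omega_k\,s_{k-1}(c)+(i-N_{k-1})\,\omega_{k-1}\,s_k(c)&\text{if }N_{k-1}\le i\le N_k,\ k\in[K],\\[2pt] \big((LR-i)\,w_1\,s_K(c)+(i-N_K)\,\omega_K\,y\big)/\eta_K&\text{if }N_K<i\le LR,\\[2pt] (i-LR)\,w\cdot c+Ly&\text{if }i>LR.\end{cases}$$
*In particular, all regrets are nonnegative.*

*Proof.* The third case is the definition. In the other cases, both sides are affine in $c$ and vanish at $\bar c^{(i)}$, so it suffices to compare their linear parts. In the first case we need
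$$g_i=(N_k-i)\,\omega_k\,\nu_{k-1}+(i-N_{k-1})\,\omega_{k-1}\,\nu_k.$$
By (3) and (6), both sides have the same inner products with the basis $u_{k-1},u_k$. In the second case we need
$$\eta_K\,g_i=(LR-i)\,w_1\,\nu_K-(i-N_K)\,\omega_K\,(0,1).$$
Here both sides have the same inner products with the basis $(1,0),u_K$. Nonnegativity follows from Lemma 7. ∎

So far the breakpoints need not be integers, and we can already give the example with many configurations.

*Proof of Theorem 3.* Take $R=2$, $M=1$, all $b_k=3$, $L=2\omega_{K-1}\omega_K$ and $n=\bar n$. Then $w=(1,1)$, and all numbers, including $m$, are at most $2^{O(K)}$. By (7) and Lemma 8, a packing is optimal exactly if every bin has regret zero.

The $\omega_k$ are nondecreasing, so consecutive breakpoints are at least 2 apart by (5). For each $k\in[K]$ there is thus a bin $i$ with $N_{k-1}<i<N_k$. Regret zero forces $s_{k-1}(c^{(i)})=s_k(c^{(i)})=0$, so $c^{(i)}=c_k$ by Lemma 7. ∎

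## 5 Step 3: The Reduction

Let $a_1,\dots,a_K,t,R$ be as in Lemma 6. We choose the $b_k$ such that
$$\eta_k\equiv a_k\pmod R\qquad(k\in[K]).\tag{8}$$
The choice $b_0=3$ gives $\eta_1=3R+1\equiv a_1$. If $\eta_k\equiv a_k$ and $k<K$, then $\eta_k$ is odd and hence invertible modulo $R$. So we can compute $b_k\in\{3,\dots,R+2\}$ with $b_k\eta_k-\eta_{k-1}\equiv a_{k+1}$.

The remaining parameters are
$$M=Y^3,\qquad L=\omega_1\cdots\omega_K,\qquad n=\bar n-(0,t),\qquad T=\bar T+g_0\cdot(n-\bar n)+Y^2.$$
All breakpoints are now integers. Both entries of $n$ are positive, because $\bar c^{(1)}=(1,Y-R)$ and $Y-R\ge\eta_1>t$. By (7), a packing of $n$ has cost at most $T$ exactly if its total regret is at most $Y^2$.

**Lemma 9.** *There is a packing of cost at most $T$ if and only if $\sum_{k\in S}a_k\equiv t\pmod R$ for some $S\subseteq[K]$.*

*Proof.* Suppose that such a set $S$ exists. By (8), $\sum_{k\in S}\eta_k=t+JR$ for an integer $J$, and $0\le J\le Y$ because $0\le t<R$. The integer
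$$e=J-\sum_{k\in S}\xi_k=\frac1R\Big(\sum_{k\in S}\delta_k-t\Big)$$
is greater than $-1$ and, by (2), at most $X$. So $(e,0)$ is a configuration. By (5), we also have $N_1\ge w_1>Y\ge J$.

Change the reference packing in three disjoint sets of bins:

- In bins $1,\dots,J$, replace $c_1$ by $c_0$.
- For each $k\in S$, replace $c_k$ by $c_{k+1}$ in bin $N_k$.
- Put $(e,0)$ into the empty bin $LR$.

The item vector changes by
$$-J\,(1,-R)+\sum_{k\in S}(\xi_k,-\eta_k)+(e,0)=(0,-t),$$
so we obtain a packing of $n$. A bin $i\le J$ has regret $g_i\cdot u_0=i$ by (6). All other bins have regret zero by Lemma 8. The total regret is $J(J+1)/2\le Y^2$.

Conversely, consider a packing of $n$ with total regret at most $Y^2$. Every term in Lemma 8 is nonnegative and hence at most $Y^2$. The slacks are integers and $\omega_k>Y^3$ for $k\in[K]$. Therefore
$$\begin{aligned}s_{k-1}(c^{(i)})&=0&&\text{for all bins }N_{k-1}\le i<N_k,\quad 1\le k\le K,\\ s_k(c^{(i)})&=0&&\text{for all bins }N_{k-1}<i\le N_k,\quad 2\le k\le K.\end{aligned}$$
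Using Lemma 7, we compare the number of type-2 items in each bin with the reference packing.

- A bin $i<N_1$ holds $c_0$ or $c_1$. The difference is $R$ or $0$.
- A bin $N_k$ with $k\in[K]$ has $s_k=0$, by the first line if $k<K$ and by the second if $k=K$. It holds $c_k$ or $c_{k+1}$, so the difference is $0$ or $-\eta_k$.
- A bin strictly between $N_{k-1}$ and $N_k$, with $2\le k\le K$, holds $c_k$. The difference is $0$.
- For a bin $i>N_K$, the coefficient of $y$ in Lemma 8 is at least $\min\{\omega_K/\eta_K,\,L\}>Y^2$. The bin holds no type-2 item, so the difference is $0$.

Let $S$ be the set of $k\in[K]$ for which bin $N_k$ holds $c_{k+1}$. The differences sum to $-t$, so $\sum_{k\in S}\eta_k\equiv t\pmod R$. The claim follows from (8). ∎

*Proof of Theorem 1.* Since $\xi_k\le\eta_k\le(R+3)^{k+1}$ for $k\ge0$, the numbers $X,Y,M,\omega_k$ have $O(K\log R)$ bits. Hence $L$ has $O(K^2\log R)$ bits. The nonempty bins of the reference packing form at most $K+1$ runs of equal configurations, so $\bar n$ and $\bar T$ can be computed run by run. Thus the instance has length $O(K^2\log R)$ and is computable in polynomial time. Lemma 9 gives NP-hardness.

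For a Subset Sum instance with $h$ numbers of $O(h)$ bits, both $\langle I\rangle$ and $\log m$ are $O(h^3)$. An algorithm with the stated running time would solve it in time $2^{o(h)}$, contradicting the ETH.

For membership in NP we use Theorem 4, whose proof is independent of the reduction. As $\log m=O(\langle I\rangle)$, for fixed $d$ some optimal packing consists of polynomially many runs. Its feasibility and cost can be checked run by run. ∎

## 6 An Upper Bound for the Number of Configurations

For ordinary bin packing, one bounds the number of configurations by replacing two of them with their midpoint [1]. In MSWBP, this step can increase the cost. We use a different exchange, in which two bins copy a third and pass the surplus to a fourth.

*Proof of Theorem 4.* Consider the finitely many packings into the bins $[m]$. Perturb $w$ to a real vector $\tilde w$ such that different configurations have different weights and the cost of each of these packings changes by less than $1/2$. Take one of minimum cost under $\tilde w$. It is also optimal for $w$, because the original costs are integers.

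Let $v_i$ be the perturbed weight of bin $i$. Swapping two bins shows $v_1\ge\dots\ge v_m$, so equal configurations occupy consecutive bins. Let $x^{(i)}\in\mathbb N^{d+1}$ be the configuration of bin $i$ with its unused capacity appended. Suppose that there are $\sigma$ different configurations, and select one bin for each. The weights $v_i$ strictly decrease along the selected bins.

*A regular subsequence.* Let the *level* of an integer $a\ge1$ be $\lfloor\log_{3/2}a\rfloor$, and let $0$ have level $-1$. Apply the subsequence bound of Section 2 to each of the $d+1$ coordinates in turn. This leaves at least $\sigma^{1/3^{d+1}}$ selected bins along which the level of each coordinate is constant or strictly monotone. Keep every third of them, starting with the first, and call this set $A$. Then
$$\sigma\le(3|A|)^{3^{d+1}}.\tag{9}$$

For $i<j<l$ in $A$ and any $z\in A$, we claim that
$$x^{(z)}+x^{(i)}+x^{(l)}-2x^{(j)}\ge0.\tag{10}$$
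In a coordinate of constant level, each of the first three terms is at least $2/3$ of the entry of $x^{(j)}$. In any other coordinate, the entry of $x^{(i)}$ or of $x^{(l)}$ lies at least three levels above that of $x^{(j)}$, so it is at least twice as large. This proves (10).

*The exchange.* The coefficients in (10) sum to 1, so this vector satisfies the capacity equation and describes a configuration. Suppose that $z\notin[i,l]$. Put that configuration into bin $z$, and put $x^{(j)}$ into both bins $i$ and $l$. This gives another packing of the same items.

Let $\alpha=v_i-v_j>0$ and $\beta=v_j-v_l>0$. The exchange changes the cost by $(z-i)\alpha+(l-z)\beta$, which must be nonnegative. Apply this to $z_0=\min A$ and to $z_1=\max A$. For all $z_0<i<j<l<z_1$ in $A$, we get
$$\frac\alpha\beta\le\frac{l-z_0}{i-z_0},\qquad \frac\beta\alpha\le\frac{z_1-i}{z_1-l}.$$
With the increasing function $\phi(i)=(i-z_0)/(z_1-i)$, this implies
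$$\max\left\{\frac\alpha\beta,\frac\beta\alpha\right\}\le\frac{\phi(l)}{\phi(i)}.\tag{11}$$

*Counting.* Take five consecutive elements of $A\setminus\{z_0,z_1\}$. Their weights have four consecutive gaps. The smallest gap has two further gaps on one side, and their sum is at least twice as large. So some triple among the five makes the left side of (11) at least 2. Hence $\phi$ at least doubles every four steps.

On $A\setminus\{z_0,z_1\}$, the values of $\phi$ lie in $[1/m,m]$. This set therefore has at most $8\log m+4$ elements. Since $m\ge2$, we get $|A|\le8\log m+6\le14\log m$. By (9), $\sigma\le(42\log m)^{3^{d+1}}$.

*The algorithm.* Let $\bar\sigma$ be this bound, rounded down. Enumerate the at most $m^{\bar\sigma}$ partitions of $[m]$ into at most $\bar\sigma$ intervals. For each partition, introduce one unknown configuration per interval. The capacity constraints, the item counts and the cost are linear in these at most $d\bar\sigma$ integer variables. Solve each ILP with [11] and return the best solution. The running time is
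$$m^{\bar\sigma}(d\bar\sigma)^{O(d\bar\sigma)}\langle I\rangle^{O(1)}=2^{(\log2m)^{2^{O(d)}}}\langle I\rangle^{O(1)}.\qquad ∎$$

## 7 Conclusion and Future Work

Unless P = NP, the number of bins cannot be dropped from the MSWBP result of [8], even for two item types. For every fixed number of types, however, the doubly exponential dependence on it can be replaced by a quasi-polynomial one.

Three questions remain open. The first is the complexity of two item types with unit weights, where Theorem 3 applies but our reduction does not. The second is whether $O(\log m)$ configurations suffice for fixed $d$, which would match Theorem 3. The third is whether, for fixed $d$, there is an algorithm polynomial in $m$ and $\langle I\rangle$.

## References

1. F. Eisenbrand, G. Shmonin: Carathéodory bounds for integer cones. Oper. Res. Lett. 34 (2006).
2. L. Epstein, D. S. Johnson, A. Levin: Min-sum bin packing. J. Comb. Optim. 36 (2018).
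3. L. Epstein, A. Levin: Minimum weighted sum bin packing. WAOA 2007.
4. P. Erdős, G. Szekeres: A combinatorial problem in geometry. Compositio Math. 2 (1935).
5. M. X. Goemans, T. Rothvoss: Polynomiality for bin packing with a constant number of item types. J. ACM 67 (2020).
6. A. C. Hayes, D. G. Larman: The vertices of the knapsack polytope. Discrete Appl. Math. 6 (1983).
7. R. Impagliazzo, R. Paturi, F. Zane: Which problems have strongly exponential complexity? J. Comput. Syst. Sci. 63 (2001).
8. K. Jansen, K. Kahler, E. Zwanger: Exact and approximate high-multiplicity scheduling on identical machines. arXiv:2404.17274 (2024).
9. K. Jansen, F. Ohnesorge, L. Pirotton: A tight double-exponentially lower bound for high-multiplicity bin packing. arXiv:2512.02691 (2025).
10. K. Jansen, F. Ohnesorge, B. Schumacher: A constructive FPT algorithm for integer cone optimization with convex costs. arXiv:2609.31328 (2026).
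11. R. Kannan: Minkowski's convex body theorem and integer programming. Math. Oper. Res. 12 (1987).
12. T. Koana, S. Kumabe: High-multiplicity bin packing is FPT. arXiv:2609.16923 (2026).
13. M. Koutecký, J. Zink: Complexity of scheduling few types of jobs on related and unrelated machines. ISAAC 2020.
14. S. T. McCormick, S. R. Smallwood, F. C. R. Spieksma: A polynomial algorithm for multiprocessor scheduling with two job lengths. Math. Oper. Res. 26 (2001).
15. D. Nguyen, I. Pak: Short Presburger arithmetic is hard. FOCS 2017.
16. D. S. Rubin: On the unlimited number of faces in integer hulls of linear programs with a single constraint. Oper. Res. 18 (1970).

## A Omitted Proofs

### A.1 Unit Weights

We cut each item into a number of pieces roughly proportional to its weight. Filler items then force the relevant bins to be full, and a full bin can only contain whole sets of pieces.

*Proof of Theorem 2.* Membership in NP follows from Theorem 1. For hardness, take an instance from Section 5. It has $w_1>w_2$, and we may assume $T\ge1$, since otherwise the answer is no. Set
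$$\lambda=2B(T+1)\,p_1p_2\,(w_1-w_2),\qquad q_j=\lambda w_j+1,\qquad H=(q_1q_2+2)\lambda T+n_1+n_2.$$
Each $q_j$ is coprime to $\lambda$ and hence to $p_j$. A common prime factor of $q_1$ and $q_2$ would divide $\lambda(w_1-w_2)$ and therefore $\lambda$. So $q_1$ and $q_2$ are coprime as well.

The new instance has capacity $B$, unit weights, and the following items:

- for $j=1,2$, exactly $q_jn_j$ *pieces* of size $p_j/q_j\le1/2$;
- $HB-p\cdot n>0$ *fillers* of size 1.

The total size is $HB$, and the threshold is $T'=B\binom{H+1}2+\lambda T$. Multiplying the sizes and the capacity by $q_1q_2$ makes them integers of polynomial length. We argue with the unscaled sizes.

In a packing of the new instance, let $\ell_i$ be the load of bin $i$ and $z^{(i)}_j$ its number of pieces of type $j$. The cost is $\Phi+\Psi$, where
$$\Phi=\sum_i i\,\ell_i,\qquad \Psi=\sum_i i\sum_{j=1}^2\Big(1-\frac{p_j}{q_j}\Big)z_j^{(i)}.$$
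Any load missing from the first $H$ bins lies in later bins, so
$$\Phi\ge B\binom{H+1}2+\sum_{i\le H}(H+1-i)(B-\ell_i).\tag{12}$$

An original packing of cost at most $T$ uses only bins $i\le T\le H$. Cut its items into pieces and fill the first $H$ bins completely with fillers. Then $\Phi=B\binom{H+1}2$. Moreover, $\Psi\le\lambda T$ because $q_j-p_j\le\lambda w_j$. So the new cost is at most $T'$.

Conversely, take a new packing of cost at most $T'$. Both $\Psi$ and the sum in (12) are at most $\lambda T$. A piece in bin $i$ contributes at least $i/2$ to $\Psi$, so all pieces lie in bins $i\le2\lambda T$. For these bins, $H+1-i>q_1q_2\lambda T$, and $B-\ell_i$ is a multiple of $1/(q_1q_2)$. Hence they are all full.

It follows that $z^{(i)}_1p_1/q_1+z^{(i)}_2p_2/q_2$ is an integer for every $i$. By coprimality, $q_j$ divides $z^{(i)}_j$. Thus $c^{(i)}_j=z^{(i)}_j/q_j$ defines a packing of the original instance. Since $q_j-p_j\ge(\lambda-B)w_j$, its cost is at most
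$$\frac{\Psi}{\lambda-B}\le\frac{\lambda T}{\lambda-B}<T+1.$$
The cost is an integer, so it is at most $T$. ∎

### A.2 Consequences for the Framework

*Proof of Corollary 5.* For claim 1, a PQ-representation of fixed dimension can be solved in polynomial time [5, 8]. Apply Theorem 1 with $d=2$.

For claim 2, take $B$ machines and turn each item into a unit-time job of the same weight that needs as many machines as the item's size. A packing gives a schedule of the same cost by running bin $i$ during $[i-1,i)$. In any schedule, the jobs starting in $[i-1,i)$ all run just before time $i$ and finish no earlier than $i$. They can therefore form bin $i$ without increasing the cost. The claim follows from Theorems 1 and 2.

For claim 3, use $m$ blocks, each consisting of a configuration and its unused capacity. The capacity equation is the local constraint, and the two item counts are the global constraints. ∎
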